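# Out-of-distribution generalization for learning arbitrary quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that reproduces a unitary on random product states also reproduces it on Haar-random states. For noisy dynamics, with errors measured in trace distance, this fails. Here we determine how complex pure training states must be for generalization to Haar-random inputs to hold for every quantum channel. For any fixed $r$ and all large $n$, we construct an ensemble of $n$-qubit states, each prepared by $O(n)$ Clifford gates in depth $O(\log\log n)$, with all-to-all connectivity and no ancillas. If a model has average error $\epsilon$ on this ensemble, then its average error on Haar-random inputs is at most $54\epsilon^{1/4}+n^{-r}$. Target and model may have any Kraus rank, output dimension and circuit complexity. Depth and gate count are both optimal up to constant factors among unitary preparations. For every ensemble of depth at most $\frac12\log_2\log_2 n-1$, or with at most $n/4$ two-qubit gates, there are two Pauli channels that are almost indistinguishable in training and almost perfectly distinguishable in testing.

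## I. Introduction

Learning a quantum process from examples requires deciding how many input states to use and which ones. The first question is addressed by in-distribution generalization bounds [2]. For unitary dynamics, Caro *et al.* [1] answered the second: all locally scrambled ensembles have the same risk up to a factor of two, so random product states can stand in for Haar-random states. They asked whether such *out-of-distribution generalization* is also possible for quantum channels, and for other classes of distributions. This matters because experimental dynamics are noisy, and constant noise per qubit typically makes the Kraus rank exponentially large.

Existing answers restrict either the task or the channel. Local observables of the output can be predicted from product-state data [3, 4], and energy-dependent bounds are known for bosonic channels [5]. The closest work is by Favre, Angrisani and Holmes [6]. Working mainly with the Hilbert–Schmidt loss, they give a general theory for unitaries, several no-go results for channels, and positive results for sparse Pauli channels with an overhead that grows with the sparsity. Average-case distances between channels have also been studied with random output measurements [7] and with reference systems [8]. To our knowledge, no family of shallow training states was known to control the full output state of an arbitrary channel on Haar-random inputs.

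In this article we give such a family. We introduce *graph-scrambled* ensembles, which include both Haar-random states and randomized graph states on sparse graphs. Theorem 1 shows that any two of them have polynomially related trace-distance risks, up to a small additive error, for all pairs of channels. Theorem 2 realizes this guarantee with a constant number of gates per qubit in depth $O(\log\log n)$, using long-range gates. Theorem 3 shows that no unitary preparation improves either resource by more than a constant factor.

These results do not follow from the existence of shallow designs [9–11]. The trace distance allows a measurement that depends on the full classical description of the input, and a design need not fool such a measurement. We show that an exact state 2-design can fail as a training ensemble. So does every ensemble prepared in sublinear depth on a line, including the approximate designs of Ref. [9].

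## II. Results

### A. Framework

Let $\mathcal E$ be an unknown channel from $n$ qubits to a finite-dimensional system $\mathsf B$, and let $\mathcal F$ be a model channel with the same input and output. Write $d=2^n$, $\Delta=\mathcal E-\mathcal F$ and $\psi=|\psi\rangle\langle\psi|$. The *expected risk* on an ensemble $\mathcal P$ of pure states is

$$R_{\mathcal P}=\tfrac12\,\mathbb E_{\psi\sim\mathcal P}\,\|\Delta(\psi)\|_1 .$$

The mean squared trace distance used in Ref. [1] lies between $R_{\mathcal P}^2$ and $R_{\mathcal P}$. We use the trace norm because highly mixed outputs can be exponentially close in Hilbert–Schmidt norm while being perfectly distinguishable.

The training data are pairs $(\psi_j,\mathcal E(\psi_j))$, with $\psi_1,\dots,\psi_N$ drawn independently from an ensemble $\mathcal Q$. As in Ref. [1], the inputs are pure $n$-qubit states and no entangled reference system is kept. The *training cost* is

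$$C_N=\frac1{2N}\sum_{j=1}^N\|\Delta(\psi_j)\|_1 .$$

Our ensembles are built from random graphs. Fix $\eta\in[e^{-n/200},1/2]$. Call $a\in\mathbb F_2^n$ *heavy* if its Hamming weight satisfies $|a|\ge n/100$, and *light* otherwise. For the adjacency matrix $\Gamma$ of a random simple graph on $n$ vertices, set

$$\beta(a,c)=\big|\mathbb E_\Gamma(-1)^{c\cdot\Gamma a}\big|=\beta(c,a).$$

We say that $\Gamma$ is *$\eta$-mixing* if

$$\sum_{c\notin\{0,a\}}\beta(a,c)\le\eta\qquad\text{for every heavy }a. \tag{1}$$

Let $CZ_\Gamma$ be the product of controlled-$Z$ gates over the edges of the graph.

**Definition 1** (Graph-scrambled ensembles). An ensemble is *$\eta$-graph-scrambled* if it is the law of

$$V\,L\,CZ_\Gamma\big(|\phi\rangle_M\otimes|+\rangle^{\otimes(n-\ell)}\big),\qquad \ell=\lceil100\ln(1/\eta)\rceil,$$

where the following are drawn independently:

- $M$ is a uniformly random set of $\ell$ qubits, and $\phi$ is a uniformly random $\ell$-qubit stabilizer state;
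- $\Gamma$ is $\eta$-mixing;
- $L$ is a tensor product of independent uniformly random single-qubit Cliffords;
- $V$ is a random unitary with an arbitrary distribution.

We denote the class of these ensembles by $\mathbb S_\eta$.

By the freedom in $V$, the class contains Haar-random states and uniformly random stabilizer states. At the other extreme, one may take $V=\mathbb 1$ and an Erdős–Rényi graph of average degree $O(\log(n/\eta))$; see Example A.1.

### B. Analytical Results

We first compare graph-scrambled risks with one another. We then determine the cost of preparing suitable training states, and derive guarantees for finite training sets. Proofs are in Appendix B.

#### 1. Equivalence of Graph-Scrambled Risks

For unitaries, Ref. [1] compares every risk with the Hilbert–Schmidt test cost. We need a replacement for that cost. Let $J=(\mathrm{id}\otimes\Delta)(\Phi)$ be the difference of the two Choi states. Here $\Phi$ is the normalized maximally entangled state with a reference $\mathsf R$, which appears only in the analysis. Call a Hermitian operator $O$ on $\mathsf{RB}$ *admissible* if

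$$\|O\|\le1\quad\text{and}\quad \operatorname{Tr}_{\mathsf R}[O^2]\le\mathbb 1,$$

and define

$$C_*=\tfrac12\|\Delta(\mathbb 1/d)\|_1+\tfrac12\max_{O\text{ admissible}}\operatorname{Tr}[OJ]. \tag{2}$$

Our main technical result says that this single quantity governs every graph-scrambled risk.

**Lemma 1.** For all channels $\mathcal E,\mathcal F$ and every $\mathcal Q\in\mathbb S_\eta$,

$$R_{\mathcal Q}\le6\,C_*+14\sqrt\eta,\qquad C_*\le9\,R_{\mathcal Q}^{1/4}+11\sqrt\eta .$$

Moreover, $R_{\mathcal P}\le2C_*$ for every state 2-design $\mathcal P$.

Combining these inequalities gives the following.

**Theorem 1** (Equivalence of graph-scrambled ensembles for comparing channels). Let $\mathcal Q\in\mathbb S_\eta$, and let $\mathcal P$ be in $\mathbb S_\eta$ or be a state 2-design. Then, for all channels $\mathcal E,\mathcal F$,

$$R_{\mathcal P}\le54\,R_{\mathcal Q}^{1/4}+80\sqrt\eta .$$

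The constants do not depend on the number of qubits or on the channels. Unlike in the unitary case, a fractional power is unavoidable: the exponent cannot exceed $1/2$ (Remark B.1).

#### 2. Training States of Optimal Depth and Size

**Theorem 2** (Shallow training states for all channels). Fix $r>0$. For all sufficiently large $n$ there is an ensemble $\mathcal Q_n$ with the following properties.

1. Each of its states is prepared from $|0\rangle^{\otimes n}$ by $O(n)$ one- and two-qubit Clifford gates in depth $O(\log\log n)$, with all-to-all connectivity and no ancillas.
2. For all channels $\mathcal E,\mathcal F$ and every state 2-design $\mathcal P$, including the Haar ensemble,

$$R_{\mathcal P}\le54\,R_{\mathcal Q_n}^{1/4}+n^{-r},\qquad R_{\mathcal Q_n}\le54\,R_{\rm Haar}^{1/4}+n^{-r}.$$

Below these resource levels, generalization can fail almost completely.

**Theorem 3** (Optimality). Let $n$ be sufficiently large. Let $\mathcal Q$ be an ensemble of pure $n$-qubit states prepared from the all-zero state by unitary circuits of one- and two-qubit gates. Any number of ancillas is allowed, provided they end up unentangled with the output. Suppose that one of the following holds:

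- (a) every circuit has depth at most $\frac12\log_2\log_2n-1$;
- (b) every circuit has at most $n/4$ two-qubit gates;
- (c) every circuit has nearest-neighbor gates on a fixed line and depth at most $n/12$.

Then there are Pauli channels $\mathcal E,\mathcal F$ with

$$R_{\mathcal Q}\le e^{-n^{1/3}}\qquad\text{and}\qquad R_{\rm Haar}\ge1-2^{1-n/6}.$$

Thus depth $\Theta(\log\log n)$ and size $\Theta(n)$ are necessary and sufficient for unitarily prepared training states to generalize to Haar-random inputs for all channels.

#### 3. Out-of-Distribution Generalization for Noisy QNNs

Let $\mathcal F_{\boldsymbol\alpha}$ be a quantum neural network (QNN) with a fixed architecture and $T\ge2$ trainable gates, each an arbitrary channel on two qubits. The network may also contain fixed noise, ancillas and discarded qubits. Let $\mathcal Q_n$ and $\mathcal P$ be as in Theorem 2.

**Corollary 1.** For any target channel, with probability at least $1-\delta$ over $N$ training inputs from $\mathcal Q_n$, every parameter setting satisfies

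$$R_{\mathcal P}(\boldsymbol\alpha)\le54\left[C_N(\boldsymbol\alpha)+O\!\left(\sqrt{\frac{T\log(TN)+\log(1/\delta)}{N}}\right)\right]^{1/4}+n^{-r}.$$

Estimating trace distances between mixed states can require many copies. The next corollary avoids this step.

**Corollary 2.** Suppose the target belongs to the model class. Then $\widetilde O(T^3/\epsilon^8)$ inputs from $\mathcal Q_n$, with a single copy of each output, suffice to find $\boldsymbol\alpha$ with $R_{\mathcal P}(\boldsymbol\alpha)\le\epsilon+n^{-r}$ with probability at least $0.99$. The procedure uses collective measurements and need not be computationally efficient.

## III. Discussion

Product states suffice for learning unitaries, whereas general channels require highly entangled training states. Our results show that the required entanglement is cheap when long-range gates are available. It costs only a constant factor more gates than a product state, and doubly logarithmic depth.

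Several limitations remain. The constants are not optimized, so the bounds are of asymptotic interest. The best exponent in Theorem 1 lies between $1/4$ and $1/2$, and we do not determine it. Our testing ensembles do not include every locally scrambled ensemble; for channels, even Haar training can fail to control product-state testing [6]. Theorem 3 does not cover preparations that use measurements. Finally, as in Ref. [1], we address the data needed for learning and not the cost of optimization.

## IV. Methods

We outline the proof of Lemma 1. Feeding a random state to a channel is equivalent to measuring the reference of its Choi state. Suppose that two channels agree on the training ensemble. At a cost of $O(2^m)$ in the error, they still agree if $m$ reference qubits are left unmeasured. Uhlmann's theorem then gives a unitary $G$ on the reference and the environment that approximately maps one purified Choi state to the other.

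An admissible observable acts on the reference and the output, so it need not commute with $G$. We show that it nearly commutes with the *average* of $G$ over measurement settings. The argument combines a mixing estimate (Lemma B.1) with a monogamy inequality (Lemma A.1). It gives $C_*\lesssim\sqrt{2^mR_{\mathcal Q}}+2^{-m/2}+\sqrt\eta$, and we optimize over $m$.

The difficulty in the mixing estimate is that shallow states have exponentially many stabilizers that are far from uniformly distributed. We treat these separately, using a different weighted norm and a Fourier expansion over the Pauli group. This step draws on ideas from quantum-to-classical extractors [12], entanglement sampling [13] and decoupling by random circuits [14].

For Theorem 2 we combine linear-time codes [15] with sparse randomness, an idea from linear-size hashing [17]. We remove ancillas by borrowing idle qubits; see Refs. [11, 18] for related constructions. Theorem 3 uses the Werner–Holevo channels [19], a standard example of the value of entanglement in channel discrimination.

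---

# Supplementary Material

## Appendix A: Preliminaries

Throughout, $\|\cdot\|$ is the operator norm, inverses are taken on supports, and $P,Q$ range over Hermitian $n$-qubit Pauli strings. We set $\chi(P,Q)=1$ if $P$ and $Q$ commute, and $-1$ otherwise. We use the identity $\Delta(\psi)=d\operatorname{Tr}_{\mathsf R}[(\psi^T\otimes\mathbb 1)J]$ and the fact that uniformly random stabilizer states form a 2-design.

We also use Bessel's inequality. If real random variables $x_P$ are orthogonal with $\mathbb E x_P^2=w(P)$, and $v$ is a random vector in a Hilbert space, then

$$\sum_{P:\,w(P)>0}\frac{\|\mathbb E[x_Pv]\|^2}{w(P)}\le\mathbb E\|v\|^2. \tag{A1}$$

Let $u$ be a random contraction on a system $\mathsf K$, and put $\hat u_P=\mathbb E[x_Pu]$ and $D=\sum_PP\otimes\hat u_P$. Applying (A1) to the image under $u$ of a fixed vector gives

$$\operatorname{Tr}_{\mathsf R}[D^\dagger D]=d\sum_P\hat u_P^\dagger\hat u_P\le d\max_Pw(P)\cdot\mathbb 1. \tag{A2}$$

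**Lemma A.1** (Monogamy). Let $A$ act on $\mathsf{RE}$ and $O$ on $\mathsf{RB}$. Then, on $\mathsf{RBE}$,

$$\|AO\|^2\le\|\operatorname{Tr}_{\mathsf R}A^\dagger A\|\;\|\operatorname{Tr}_{\mathsf R}OO^\dagger\|.$$

*Proof.* Decompose operators and vectors into blocks along a basis of $\mathsf R$. The blocks $A_{ik}$ and $O_{kj}$ act on different systems and therefore commute. Hence

$$\langle v|AO|v'\rangle=\sum_{i,j,k}\langle O_{kj}^\dagger v_i\,|\,A_{ik}v'_j\rangle .$$

Apply Cauchy–Schwarz, using $\sum_{k,j}O_{kj}O_{kj}^\dagger=\operatorname{Tr}_{\mathsf R}OO^\dagger$ and $\sum_{i,k}A_{ik}^\dagger A_{ik}=\operatorname{Tr}_{\mathsf R}A^\dagger A$. ∎

**Lemma A.2.** Let $A$ be Hermitian on $\mathsf{RK}$, and suppose that $\operatorname{Tr}[\rho A]\le k\operatorname{Tr}\sigma$ whenever $0\le\rho\le\mathbb 1\otimes\sigma$. Then there is $\Omega\ge0$ with $A\le\Omega$ and $\operatorname{Tr}_{\mathsf R}\Omega\le k\mathbb 1$.

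*Proof.* The semidefinite program $\min\{t:\Omega\ge0,\ \Omega\ge A,\ \operatorname{Tr}_{\mathsf R}\Omega\le t\mathbb 1\}$ is strictly feasible, and it attains its minimum by compactness. Its value therefore equals that of its dual, $\max\{\operatorname{Tr}[\rho A]:0\le\rho\le\mathbb 1\otimes\sigma,\ \operatorname{Tr}\sigma=1\}$, which is at most $k$. ∎

**Lemma A.3.** If each edge of a graph is present independently with probability $p\le1/2$, then

$$\beta(a,c)\le\exp\big(-p\,|a|\min\{|c|,|a+c|\}\big).$$

*Proof.* Identify strings with their supports. The number of pairs $\{i,j\}$ with $a_ic_j+a_jc_i=1$ is

$$\nu=|a|\,|c\setminus a|+|a\cap c|\,|a\setminus c|,$$

and $\beta(a,c)=(1-2p)^\nu\le e^{-2p\nu}$. Replacing $c$ by $a+c$ leaves $\nu$ unchanged, so we may assume $|a\setminus c|\ge|a|/2$. Then $\nu\ge|a||c|/2$. ∎

**Example A.1** (Sparse random graphs). Let $b=\lceil\ln(4n/\eta)\rceil$, and suppose $p=100b/n\le1/2$. By Lemma A.3, the sum in (1) is at most

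$$2\big[(1+e^{-b})^n-1\big]\le2(e^{\eta/4}-1)\le\eta. \tag{A3}$$

So this graph is $\eta$-mixing. The uniformly random graph is $\eta$-mixing for every $\eta$, since all terms in (1) vanish.

## Appendix B: Analytical Results

### 1. Equivalence of Graph-Scrambled Risks for Comparing Channels

Precomposing both channels with a fixed unitary conjugates $J$ by a unitary on $\mathsf R$, which leaves $C_*$ unchanged. By conditioning on $V$ and using concavity of the fourth root, it suffices to prove Lemma 1 for $V=\mathbb 1$.

Fix an integer $m$ with $0\le m\le\log_2(1/\eta)$, so that $m\le\ell$. Let $W$ be a uniformly random Clifford on $M$, let $H$ be the Hadamard gate, and set

$$\xi=(M,W,\Gamma,L),\qquad U=L\,CZ_\Gamma\,\big(W_M\otimes H^{\otimes(n-\ell)}\big).$$

Call the last $m$ qubits of $M$ *free*. Let $y$ be a uniformly random bit string on the other $n-m$ qubits, and let $\theta$ be a uniformly random stabilizer state on the free qubits. Then

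$$U(|y\rangle\otimes|\theta\rangle)\sim\mathcal Q. \tag{B1}$$

Indeed, $W$ produces a uniform stabilizer state on $M$. The bits of $y$ outside $M$ contribute $Z$ gates, which commute with $CZ_\Gamma$ and can be absorbed into $L$. Define

$$\omega=U\big(|y\rangle\langle y|\otimes\mathbb 1/2^m\big)U^\dagger .$$

**Lemma B.1** (Mixing estimate). Let $u=u(\xi,y)$ be any contraction on a finite-dimensional system $\mathsf K$, and let

$$D=\mathbb E\big[(d\,\omega^T-\mathbb 1)\otimes u\big].$$

Then there is $\Omega\ge0$ on $\mathsf{RK}$ such that

$$D^\dagger D\le24\eta\,\mathbb 1+\Omega,\qquad\operatorname{Tr}_{\mathsf R}\Omega\le18\cdot2^{-m}\,\mathbb 1 .$$

*Proof.* By Lemma A.2 and homogeneity, it suffices to show that

$$\|D\rho^{1/2}\|_2^2\le24\eta+18\cdot2^{-m}\kappa \tag{B2}$$

for every state $\rho\le\mathbb 1\otimes\sigma$, where $\kappa=\operatorname{Tr}\sigma$.

*Step 1: splitting the stabilizers.* Conjugate the group generated by the $Z_i$ on non-free qubits by $W_M\otimes H^{\otimes(n-\ell)}$. Let $S_0$ be the set of labels $(a,z)$ of its elements $X^aZ^z$, ignoring phases. Every such $z$ is supported on $M$. A fixed nonidentity Pauli on $M$ belongs to the group with probability $(2^{\ell-m}-1)/(4^\ell-1)\le2^{-\ell-m}$. Hence, for $z$ supported on $M$,

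$$\Pr[(a,z)\in S_0\mid M]\le\mathbf 1[a_M=0,\ z=0]+2^{-\ell-m}. \tag{B3}$$

Also,

$$\Pr[a_M=0]\le0.99^\ell\le\eta\qquad\text{for heavy }a. \tag{B4}$$

Up to phases, the stabilizers of $\omega$ are

$$s(a,z)=L\,X^aZ^{z+\Gamma a}L^\dagger,\qquad(a,z)\in S_0 .$$

We call a stabilizer heavy or light according to $a$.

Expand $d\,\omega^T-\mathbb 1=\sum_{P\ne\mathbb 1}x_PP$. For fixed $\xi$, the coefficient $x_P$ vanishes unless $P$ is one of these stabilizers. Up to signs, the nonzero coefficients are distinct characters of $y$. Write $x_P=x_P^{\rm h}+x_P^{\rm l}$ according to whether $P$ is heavy or light for the given $\xi$.

Each of the families $(x_P^{\rm h})$ and $(x_P^{\rm l})$ is orthogonal. Their second moments $w^{\rm h}(P)$ and $w^{\rm l}(P)$ are the probabilities that $P$ is a heavy or a light stabilizer. Split $D=D_{\rm h}+D_{\rm l}$ accordingly.

*Step 2: heavy stabilizers.* For heavy $a$ and any $v$, Fourier inversion and (1) give

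$$\Pr[\Gamma a=v]\le\frac1d\sum_c\beta(a,c)\le\frac3d .$$

Fix $P$ and condition on $L$. This determines $a$ and $v$ through $L^\dagger PL\propto X^aZ^v$. Then $P$ is a heavy stabilizer only if $a$ is heavy and $\Gamma a=v+z$ for some $(a,z)\in S_0$. Since $\Gamma$ is independent of $S_0$, equations (B3) and (B4) bound the probability of this event by

$$\frac3d\,\mathbb E\,\#\{z:(a,z)\in S_0\}\le\frac3d(\eta+2^{-m})\le\frac{6\cdot2^{-m}}d .$$

By (A2),

$$\|D_{\rm h}\rho^{1/2}\|_2^2\le\operatorname{Tr}\big[\sigma\operatorname{Tr}_{\mathsf R}D_{\rm h}^\dagger D_{\rm h}\big]\le6\cdot2^{-m}\kappa. \tag{B5}$$

*Step 3: a weighted norm for light stabilizers.* Choose $\Theta$ with $\|\Theta\|_2=1$ and $\|D_{\rm l}\rho^{1/2}\|_2=\operatorname{Tr}[\Theta^\dagger D_{\rm l}\rho^{1/2}]$. Define the states

$$\rho'=\Theta\Theta^\dagger,\qquad\tau=\tfrac13\big(\rho_{\mathsf K}+\rho'_{\mathsf K}+\sigma/\kappa\big),$$

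and put

$$\Xi=\tau^{-1/4}\rho^{1/2}\Theta^\dagger\tau^{-1/4},\qquad\Xi_P=\operatorname{Tr}_{\mathsf R}[P\,\Xi],\qquad f(P)=\|\Xi_P\|_2^2 .$$

The ranges of $\rho$ and $\Theta$ lie in $\mathsf R\otimes\operatorname{supp}\tau$. Therefore

$$\|D_{\rm l}\rho^{1/2}\|_2=\sum_{P\ne\mathbb 1}\operatorname{Tr}\Big[\mathbb E\big[x_P^{\rm l}\,\tau^{1/4}u\tau^{1/4}\big]\,\Xi_P\Big].$$

Hölder's inequality gives $\|\tau^{1/4}u\tau^{1/4}\|_2\le1$. By Cauchy–Schwarz and (A1),

$$\|D_{\rm l}\rho^{1/2}\|_2^2\le\sum_{P\ne\mathbb 1}w^{\rm l}(P)f(P). \tag{B6}$$

*Step 4: the Fourier coefficients of $f$.* Since $\Xi=d^{-1}\sum_PP\otimes\Xi_P$, we have

$$g(Q):=\frac1d\operatorname{Tr}[\Xi^\dagger Q\,\Xi\,Q]=\frac1{d^2}\sum_P\chi(P,Q)f(P).$$

Inverting gives $f(P)=\sum_Q\chi(P,Q)g(Q)$. With $\tilde Q=Q\otimes\tau^{-1/2}$, cyclicity of the trace gives

$$g(Q)=\frac1d\operatorname{Tr}\big[(\rho^{1/2}\tilde Q\rho^{1/2})(\Theta^\dagger\tilde Q\,\Theta)\big].$$

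Thus $|g(Q)|\le\sqrt{\mu(Q)\mu'(Q)}$, where

$$\mu(Q)=\tfrac1d\operatorname{Tr}[\rho\tilde Q\rho\tilde Q],\qquad\mu'(Q)=\tfrac1d\operatorname{Tr}[\rho'\tilde Q\rho'\tilde Q].$$

These nonnegative functions satisfy

$$\sum_Q\mu(Q)\le3,\qquad\sum_Q\mu'(Q)\le3,\qquad\mu(Q)\le\frac{3\kappa}d. \tag{B7}$$

For the first bound, $\sum_QQ\rho Q=d\,\mathbb 1\otimes\rho_{\mathsf K}$ gives $\sum_Q\mu(Q)=\operatorname{Tr}[\rho_{\mathsf K}\tau^{-1/2}\rho_{\mathsf K}\tau^{-1/2}]$, and $\rho_{\mathsf K}\le3\tau$. The second is identical. The third follows from $\tilde Q\rho\tilde Q\le\mathbb 1\otimes\tau^{-1/2}\sigma\tau^{-1/2}\le3\kappa\mathbb 1$.

*Step 5: summing over light stabilizers.* Let $\zeta$ be a uniformly random string supported on $M$. Because $f\ge0$, equation (B3) implies

$$\sum_{P\ne\mathbb 1}w^{\rm l}(P)f(P)\le\sum_{a\ne0\text{ light}}\mathbb E f(s(a,0))+\sum_{a\text{ light}}\mathbb E f(s(a,\zeta)). \tag{B8}$$

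Insert the Fourier expansion of $f$ on the right. For fixed $Q$ and $L$, write $L^\dagger QL\propto X^cZ^e$. Then

$$\chi(s(a,z),Q)=(-1)^{a\cdot e+c\cdot z+c\cdot\Gamma a}.$$

Average over $\Gamma$ when $a\ne0$, and over $\zeta$ when $a=0$. The coefficient of $g(Q)$ in (B8) then has modulus at most

$$\mathbb E_L\Big[2\sum_{a\ne0\text{ light}}\beta(a,c)+\Pr_M[c_M=0]\Big]\le3\eta+2N_0\,\pi(Q).$$

Here $N_0$ is the number of light strings and $\pi(Q)=\Pr_L[c\text{ is light}]$. For heavy $c$ we used (1), the symmetry of $\beta$, and (B4). For light $c$ we bounded each term by one.

The bits of $c$ are independent. If $Q_i=\mathbb 1$ then $c_i=0$, and otherwise $c_i=1$ with probability $2/3$. So $\sum_{Q_i}\Pr[c_i=j]^2=4/3$ for both $j=0$ and $j=1$. The triangle inequality over light strings now gives

$$\Big(\sum_Q\pi(Q)^2\Big)^{1/2}\le N_0\,(4/3)^{n/2}.$$

By (B7) and Cauchy–Schwarz,

$$\sum_Q|g(Q)|\le3,\qquad\sum_Q|g(Q)|\,\pi(Q)\le3\sqrt\kappa\,N_0\,(2/3)^{n/2}.$$

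The binary entropy of $1/100$ is less than $0.081$, so $N_0\le2^{0.081n}$. It follows that $N_0^2(2/3)^{n/2}\le2^{-n/8}\le\eta$. Equations (B6) and (B8) therefore yield

$$\|D_{\rm l}\rho^{1/2}\|_2^2\le9\eta+6\eta\sqrt\kappa\le12\eta+3\eta\kappa. \tag{B9}$$

Finally, $\|D\rho^{1/2}\|_2^2$ is at most twice the sum of (B5) and (B9). Since $\eta\le2^{-m}$, this proves (B2). ∎

*Proof of Lemma 1.* We prove the three inequalities in turn.

**Upper bound on $R_{\mathcal Q}$.** Take $m=0$, so that $\omega=\psi\sim\mathcal Q$. Take $\mathsf K=\mathsf B$ and $u=\operatorname{sign}\Delta(\psi)$. Then

$$2R_{\mathcal Q}=\operatorname{Tr}\big[\mathbb E[d\,\psi^T\otimes u]\,J\big]\le\operatorname{Tr}[DJ]+\|\Delta(\mathbb 1/d)\|_1. \tag{B10}$$

The operator $D$ is Hermitian. It satisfies $\|D\|\le2$, because $\mathbb E[d\,\psi^T]=\mathbb 1$ and $-\mathbb 1\le u\le\mathbb 1$.

Take $\Omega$ from Lemma B.1. Let $\Pi$ project onto its eigenvalues that are at least $24\eta$, and set $D'=\Pi D\Pi$. Then $\|D(\mathbb 1-\Pi)\|^2\le48\eta$, so

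$$\|D-D'\|\le2\sqrt{48\eta}\le14\sqrt\eta .$$

Moreover,

$$D'^2\le\Pi D^2\Pi\le\Pi(24\eta\mathbb 1+\Omega)\Pi\le2\Omega .$$

Hence $\operatorname{Tr}_{\mathsf R}D'^2\le36\cdot\mathbb 1$, and $D'/6$ is admissible. Since $\|J\|_1\le2$, equation (B10) gives $R_{\mathcal Q}\le6C_*+14\sqrt\eta$.

**Upper bound for 2-designs.** Define $D$ in the same way with $\psi\sim\mathcal P$. Both (B10) and $\|D\|\le2$ still hold. The coefficients $x_P$ are now orthogonal with second moment $1/(d+1)$, so (A2) gives $\operatorname{Tr}_{\mathsf R}D^2\le\mathbb 1$. Thus $D/2$ is admissible and $R_{\mathcal P}\le2C_*$.

**Upper bound on $C_*$.** Keep $m$ general and let $k=2^m$. For fixed $(\xi,y)$, consider the map on the free qubits

$$\Delta_{\xi,y}(\theta)=\Delta\big(U(|y\rangle\langle y|\otimes\theta)U^\dagger\big).$$

By the 2-design property, its normalized Choi operator is

$$J_{\xi,y}=\mathbb E_\theta\Big[\big((k+1)\theta^T-\mathbb 1\big)\otimes\Delta_{\xi,y}(\theta)\Big].$$

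The first tensor factor has trace norm $2k-1$. By (B1),

$$\mathbb E_{\xi,y}\|J_{\xi,y}\|_1\le4kR_{\mathcal Q}. \tag{B11}$$

Let $\Psi_1,\Psi_2$ be unit vectors on $\mathsf{RBE}$ purifying the Choi states of $\mathcal E$ and $\mathcal F$. For fixed $\xi$, the operators $\Pi_y=k\,\omega^T$ form a projective measurement on $\mathsf R$. The vectors $\Psi_{i,y}=\sqrt{d/k}\,\Pi_y\Psi_i$ have unit norm, and their $\mathsf{RB}$ marginals differ by $J_{\xi,y}$, up to an isometry on $\mathsf R$.

By Uhlmann's theorem and the Fuchs–van de Graaf inequality, there is a unitary $u(\xi,y)$ on $\mathsf E$ with

$$\|\Psi_{1,y}-u(\xi,y)\Psi_{2,y}\|^2\le\|J_{\xi,y}\|_1 .$$

The operator $G_\xi=\sum_y\Pi_y\otimes u(\xi,y)$ is unitary. By (B11), it satisfies $\mathbb E_\xi\|\Psi_1-G_\xi\Psi_2\|^2\le4kR_{\mathcal Q}$. For $\bar G=\mathbb E_\xi G_\xi$, it follows that

$$\|\Psi_1-\bar G\Psi_2\|\le2\sqrt{kR_{\mathcal Q}},\qquad\|\bar G^\dagger\Psi_1-\Psi_2\|\le2\sqrt{kR_{\mathcal Q}}. \tag{B12}$$

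For admissible $O$, we have the identity

$$\operatorname{Tr}[OJ]=\langle\Psi_1|O|\Psi_1-\bar G\Psi_2\rangle+\langle\Psi_1|[O,\bar G]|\Psi_2\rangle+\langle\bar G^\dagger\Psi_1-\Psi_2|O|\Psi_2\rangle .$$

Now $\bar G=D+\mathbb 1\otimes\mathbb Eu$, with $D$ as in Lemma B.1 for $\mathsf K=\mathsf E$. The second summand commutes with $O$, so $[O,\bar G]=[O,D]$. Lemma B.1, followed by Lemma A.1 with $A=\Omega^{1/2}$, gives

$$\|DO\|^2\le24\eta+\|\Omega^{1/2}O\|^2\le24\eta+18/k .$$

Replacing $u$ by $u^\dagger$ gives the same bound for $\|OD\|^2=\|D^\dagger O\|^2$. Together with (B12), this yields

$$\operatorname{Tr}[OJ]\le4\sqrt{kR_{\mathcal Q}}+2\sqrt{24\eta+18/k}.$$

Put $t=\max\{\sqrt{R_{\mathcal Q}},\eta\}$ and choose $m$ with $t\le2^{-m}<2t$, which lies in the allowed range. Then

$$\operatorname{Tr}[OJ]\le4R_{\mathcal Q}^{1/4}+10\sqrt\eta+12\sqrt t\le16R_{\mathcal Q}^{1/4}+22\sqrt\eta .$$

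Finally, convexity gives $\frac12\|\Delta(\mathbb 1/d)\|_1\le R_{\mathcal Q}\le R_{\mathcal Q}^{1/4}$. Substituting into (2) proves $C_*\le9R_{\mathcal Q}^{1/4}+11\sqrt\eta$. ∎

Theorem 1 follows by inserting the last inequality into $R_{\mathcal P}\le6C_*+14\sqrt\eta$.

### 2. Preparing the Training States

We use Spielman's theorem [15] that there are asymptotically good binary linear codes with encoding circuits of linear size and logarithmic depth. Fan-out can be bounded at constant-factor cost [16]. Thus there are constants $K,\gamma>0$ with the following property. For each $b\ge2$, some linear code maps $b$ bits to at most $Kb$ bits and sends every nonzero message to a word of weight at least $\gamma b$. Its encoder is an XOR circuit of size at most $Kb$ and depth at most $K\log b$, with fan-in and fan-out at most two.

*Proof of Theorem 2.* Set $\eta=n^{-5r}$ and $b=\lceil\ln(4n/\eta)\rceil=O(\log n)$.

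**The graph.** Divide the $n$ bits into $\lceil n/b\rceil$ blocks of at most $b$ bits. Let $\Lambda$ encode each block separately, padding with zeros if necessary. On the at most $2Kn$ code positions, draw an auxiliary graph with independent edges of probability $p=200/(\gamma^2n)$. Define

$$q(x)=\sum_{\text{edges }\{i,j\}}(\Lambda x)_i(\Lambda x)_j\pmod2 ,$$

and define $\Gamma$ by $c\cdot\Gamma a=q(a+c)+q(a)+q(c)$. The diagonal unitary $(-1)^{q(x)}$ equals $CZ_\Gamma$ up to single-qubit $Z$ gates, which can be absorbed into $L$.

Let $\operatorname{bl}(c)$ be the number of nonzero blocks of $c$. Then $|\Lambda c|\ge\gamma b\operatorname{bl}(c)$, and in particular $|\Lambda a|\ge\gamma n/100$ for heavy $a$. Lemma A.3, applied to $\Lambda a$ and $\Lambda c$ in the auxiliary graph, gives

$$\beta(a,c)\le e^{-2b\operatorname{bl}(c)}+e^{-2b\operatorname{bl}(a+c)}.$$

The sum in (1) is therefore at most $2[(1+2^be^{-2b})^n-1]$, which is at most $\eta$ by (A3). Taking $V=\mathbb 1$, we obtain an ensemble $\mathcal Q\in\mathbb S_\eta$.

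**Computing with borrowed qubits.** Suppose a linear map $F$ has an XOR circuit of size $s$ and depth $h$, with bounded fan-in and fan-out and a separate gate for each output. We claim that

$$|x,w,t\rangle\mapsto|x,w,t+Fx\rangle$$

can be implemented by $O(s)$ CNOT gates in depth $O(h)$. Here $w$ and $t$ are registers of at most $s$ qubits each, with arbitrary contents.

Assign one qubit of $w$ to each gate. Level by level, add the inputs of each gate to its qubit. Add the output qubits to $t$, and undo the first pass. This adds $Fx+F'w$ to $t$, for some linear map $F'$. Repeat the procedure, omitting all CNOTs controlled on $x$. This adds $F'w$ once more, which proves the claim.

We can thus apply $X^{F_1x}$ to $t$ and, by conjugating with Hadamards, $Z^{F_2x}$. Since

$$X^{F_1x}Z^{F_2x}X^{F_1x}Z^{F_2x}=(-1)^{F_1x\cdot F_2x}\,\mathbb 1, \tag{B13}$$

we can implement this phase while acting as the identity on all borrowed qubits.

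**The circuit.** Divide the blocks as evenly as possible into $k$ groups, for a constant $k$ chosen below. The auxiliary graph has constant expected degree. By Chernoff bounds, for large $n$ the following hold except with probability $\eta$:

- every vertex has degree at most $2b$;
- the code positions of each group meet at most $K'n/k$ edges, where $K'$ does not depend on $k$.

Assume both. Sort the edges by the pair of groups containing their endpoints. This writes $q$ as a sum of at most $k^2$ terms $F_1x\cdot F_2x$. Here $F_1x$ lists the code bits of one group, and $(F_2x)_i$ is the sum of the code bits adjacent to $i$ in the other group. If the two groups coincide, only neighbors after $i$ are included.

Both maps depend on at most two groups. Using binary trees for copying and adding, both have circuits of size $O(n/k)$ and depth $O(\log b)$, with constants independent of $k$. Choose $k$ so large that the qubits outside any two groups suffice for the borrowed registers. Applying (B13) to the terms one after another implements $(-1)^{q(x)}$ with $O(n)$ gates in depth $O(\log b)$.

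It remains to prepare $\phi$. Every stabilizer state is a graph state up to single-qubit Cliffords [21]. The phase of an $\ell$-qubit graph state is $(-1)^{x\cdot Fx}$ for a triangular matrix $F$. By (B13), it can be implemented with $O(\ell^2)$ gates and borrowed qubits in depth $O(\log\ell)$. Since $\ell=O(\log n)$, the whole circuit has the claimed size and depth.

Let $\mathcal Q_n$ be $\mathcal Q$ conditioned on the two events above. Conditioning changes any risk by at most $\eta$. By Theorem 1, both claimed inequalities hold with additive error at most $54\eta^{1/4}+80\sqrt\eta+\eta$. This is at most $n^{-r}$ for large $n$. ∎

### 3. Out-of-Distribution Generalization for Noisy QNNs

We use a covering argument in the style of Ref. [2]. Two-qubit channels lie in the diamond-norm unit ball of a real vector space of dimension 256. Cover each trainable gate to accuracy $\epsilon'/T$. Since diamond-norm errors add under composition, this covers the model class to accuracy $\epsilon'$ with at most $(3T/\epsilon')^{256T}$ elements.

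*Proof of Corollary 1.* Take $\epsilon'=1/N$. The loss lies in $[0,1]$ and changes by at most $\epsilon'$ when a model is replaced by its representative. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$ and for all $\boldsymbol\alpha$,

$$R_{\mathcal Q_n}(\boldsymbol\alpha)\le C_N(\boldsymbol\alpha)+O\!\left(\sqrt{\frac{T\log(TN)+\log(1/\delta)}N}\right).$$

Now apply Theorem 2. ∎

*Proof of Corollary 2.* We use the following consequence of Bădescu and O'Donnell [20, Theorem 1.5]. Given $S$ known states and $\widetilde O((\log^3S)/\epsilon'^2)$ copies of an unknown state, one can select a hypothesis at trace distance at most $3.01\,\mathrm{opt}+\epsilon'$ with probability at least $0.99$. Here $\mathrm{opt}$ is the distance to the nearest hypothesis.

One training example is a copy of the classical–quantum state

$$\sum_j\mathcal Q_n(\psi_j)\,|j\rangle\langle j|\otimes\mathcal E(\psi_j),$$

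where $j$ labels the finite support of $\mathcal Q_n$. Its trace distance from the corresponding state for a model is exactly $R_{\mathcal Q_n}$. Apply hypothesis selection to the cover with $\epsilon'=(\epsilon/54)^4/5$. This returns a model with $R_{\mathcal Q_n}\le(\epsilon/54)^4$, and Theorem 2 completes the proof. ∎

### 4. Remarks on the Role of Entanglement

*Proof of Theorem 3.* For a set $A$ of qubits with $n/6\le|A|\le n/3$, let $d_A=2^{|A|}$ and define

$$\mathcal E_\pm(\rho)=\frac{\mathbb 1_A\otimes\operatorname{Tr}_A\rho\pm\rho^{T_A}}{d_A\pm1}.$$

These channels apply a uniformly random Pauli string on $A$ with an even or an odd number of $Y$ factors, respectively. Take $\Delta=\mathcal E_+-\mathcal E_-$, so that

$$\tfrac12\Delta(\psi)=\frac{d_A\,\psi^{T_A}-\mathbb 1_A\otimes\operatorname{Tr}_A\psi}{d_A^2-1}.$$

For a pure state, $\|\psi^{T_A}\|_1=(\operatorname{Tr}\sqrt{\psi_A})^2$, which lies between $1/\operatorname{Tr}\psi_A^2$ and $\operatorname{rank}\psi_A$. The triangle inequality gives

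$$\frac1{d_A\operatorname{Tr}\psi_A^2}-\frac1{d_A}\;\le\;\tfrac12\|\Delta(\psi)\|_1\;\le\;\frac83\,\frac{\operatorname{rank}\psi_A}{d_A}. \tag{B14}$$

For Haar-random states, $\mathbb E\operatorname{Tr}\psi_A^2=(d_A+d/d_A)/(d+1)\le1/d_A+d_A/d$. By Jensen's inequality,

$$R_{\rm Haar}\ge1-\frac{d_A^2}d-\frac1{d_A}\ge1-2^{1-n/6}.$$

It remains to choose $A$ so that the right side of (B14) is small on average over $\mathcal Q$.

**(a)** Fix a state $\psi$ and its circuit, of depth $t$, and let $h=4^t\le\frac14\log_2n$. For an output qubit $i$, let $I_i$ be the set of output qubits whose backward light cones meet that of $i$. This relation is symmetric, and $|I_i|\le h$.

Qubit $i$ is uncorrelated with the complement $I_i^c$ among the output qubits. Since $\psi$ is pure,

$$\operatorname{rank}\psi_{I_i}=\operatorname{rank}\psi_{I_i^c}\le\operatorname{rank}(\psi_i\otimes\psi_{I_i^c})=\operatorname{rank}\psi_{I_i\setminus\{i\}}\le2^{|I_i|-1}.$$

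Each $I_i$ meets at most $h^2$ of the sets $I_j$, so we can select at least $n/h^2$ pairwise disjoint ones. If $A$ contains $s$ of the selected sets, then $\operatorname{rank}\psi_A\le2^{-s}d_A$.

Put each qubit in $A$ independently with probability $1/4$. Each selected set is contained in $A$ independently, with probability at least $4^{-h}\ge n^{-1/2}$. Hence

$$\mathbb E_A\frac{\operatorname{rank}\psi_A}{d_A}\le\Big(1-\frac1{2\sqrt n}\Big)^{n/h^2}\le\exp\Big(-\frac{8\sqrt n}{\log_2^2n}\Big).$$

Average over $\psi\sim\mathcal Q$, and condition on $n/6\le|A|\le n/3$. This event has probability at least $1/2$ for large $n$. By (B14), some such $A$ has $R_{\mathcal Q}\le\frac{16}3\exp(-8\sqrt n/\log_2^2n)$, which is at most $e^{-n^{1/3}}$ for large $n$.

**(b)** At least $n/2$ output qubits meet no two-qubit gate and are therefore pure. Repeat the argument with these qubits as the selected sets. The expectation is now at most $(7/8)^{n/2}$.

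**(c)** Let $A$ consist of the first $\lfloor n/3\rfloor$ output qubits. Each layer multiplies the Schmidt rank across this cut by at most four, so $\operatorname{rank}\psi_A\le2^{n/6}$. Equation (B14) gives $R_{\mathcal Q}\le6\cdot2^{-n/6}$. ∎

**Remark B.1** (A fractional power is necessary). For $1\le k\le n$, let $\mathcal E$ measure the first $n-k+1$ qubits in the computational basis and discard the rest. Let $\mathcal F$ do the same and then flip the last recorded bit.

On a stabilizer state the two outputs agree, unless some $Z$-string on the measured qubits that includes the last one is a stabilizer up to sign. There are $2^{n-k}$ such strings, and each occurs with probability $1/(d+1)$. So uniformly random stabilizer states have risk at most $2^{-k}$.

The Haar risk is $\mathbb E|2B-1|$, where $B$ has the $\mathrm{Beta}(2^{k-1},2^{k-1})$ distribution. The variable $2B-1$ has second moment $1/(2^k+1)$ and fourth moment at most $3/(2^k+1)^2$. Hölder's inequality then gives $R_{\rm Haar}\ge[3(2^k+1)]^{-1/2}$. Both ensembles belong to $\mathbb S_\eta$ for $\eta=e^{-n/200}$. Letting first $n$ and then $k$ grow shows that the exponent in Theorem 1 cannot exceed $1/2$.

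**Remark B.2** (Second moments do not suffice). For unitaries, the risk of Ref. [1] depends only on the second moments of the ensemble. For channels, take the previous example with $k=1$, so that $R_{\rm Haar}=1/2$. A complete set of mutually unbiased bases containing the computational basis is an exact state 2-design [22]. On all its other bases, both channels output the uniform distribution. Its risk is therefore $1/(d+1)$. This is why Theorem 1 allows an arbitrary 2-design for testing but not for training.
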